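\documentclass[a4paper,11pt]{article}
\usepackage[a4paper,left=26mm,top=25mm,right=26mm,bottom=34mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theo}[equation]{Theorem}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{lem}[equation]{Lemma}
\newtheorem{cor}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[equation]{Remark}
\newtheorem{exam}[equation]{Example}
\newtheorem{ass}[equation]{Assumption}
\newtheorem{alg}[equation]{Algorithm}
\newenvironment{pf}[1]{\par\noindent{\sc Proof}#1.\ }{\hspace*{\fill}$\diamondsuit$\par\medskip}
\renewcommand{\labelenumi}{{\normalfont(\arabic{enumi})}}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\ep}{\varepsilon}
\newcommand{\de}{\delta}
\newcommand{\la}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\pa}{\partial}
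\newcommand{\wto}{\rightharpoonup}
\newcommand{\sk}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}

\title{A nonsmooth descent algorithm with Palais--Smale compactness\\ and critical weak limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mankau \& Schuricht \cite{MS} proved that the strong accumulation points of their descent algorithm for a locally Lipschitz continuous function $f$ on a Hilbert space are critical. In infinite dimensions there may be no such point. We add arbitrarily rare probing steps to the algorithm and show that either the values tend to $-\infty$ or the iteration points are asymptotic to a Palais--Smale sequence. The Palais--Smale condition then gives strong convergence to the critical set, and to a single point if that set is totally disconnected and the step sizes tend to zero. Moreover, every weak accumulation point at which $f$ is weakly lower semicontinuous is critical. A counterexample shows that these conclusions fail for the original algorithm and for a large class of deterministic and randomized local methods. A second one shows that no deterministic method converges to a single critical point under the Palais--Smale condition alone.
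\end{abstract}

\section{Introduction}

In this paper we study descent algorithms for the problem
\begin{equation}
 f(x)\to\min\qquad(x\in X),
\end{equation}
where $X$ is a Hilbert space and $f:X\to\R$ is merely locally Lipschitz continuous. Many such algorithms go back to Goldstein \cite{Gol} and take their direction from convex combinations of generalized gradients at nearby points. Examples are gradient sampling (cf.\ Burke, Lewis \& Overton \cite{BLO}, Kiwiel \cite{Kiw}), its deterministic versions (cf.\ Mankau \& Schuricht \cite{MS}, Gebken \cite{Geb}, Kong \& Lewis \cite{KL}) and randomized methods with dimension-free complexity (cf.\ Zhang et al.\ \cite{Zha}, Padmanabhan, Song \& Zhang \cite{PSZ}).

The main theorem of \cite{MS} says that strong accumulation points of the iteration points $x_k$ are critical in the sense of Clarke. Sonntag et al.\ \cite{Son} prove a theorem of this type for multiobjective problems in Hilbert spaces. To obtain an accumulation point, relative compactness of $(x_k)$ is assumed in \cite[Proposition~3.25]{MS}. This is a hypothesis on the output of the algorithm, and in infinite dimensions it does not follow from coercivity. Weak limits can be treated when $f$ has additional compactness built into its structure (cf.\ Hertlein \& Ulbrich \cite{HU}).

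In the calculus of variations, critical points usually come from one of two hypotheses on $f$: the Palais--Smale condition (cf.\ Chang \cite{Cha} for the nonsmooth case), or coercivity together with weak lower semicontinuity. One would like an algorithm to find critical points under the same hypotheses. The obstacle is that Goldstein-type methods only make \emph{convex combinations} of gradients small, while the Palais--Smale condition concerns gradients at single points. Kornowski \& Shamir \cite{KS} showed that coming close to a point with a small gradient can take a number of evaluations that is exponential in the dimension. For deterministic methods this is the case even for small convex combinations (cf.\ Kornowski \cite{Kor}, Ding \& Yuan \cite{DY}).

We show that the obstacle can be overcome asymptotically, in every Hilbert space. We supplement the algorithm of \cite{MS} by \emph{probes}. These are auxiliary descents with a fixed tolerance which start at earlier iteration points or at their projections. They use the subroutine of the original algorithm and may be advanced as rarely as one likes. If $c=\lim f(x_k)$ is finite, then for all large $k$ there is a point $y_k$ with
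\[
 \|y_k-x_k\|+\dist\big(0,\pa f(y_k)\big)\le \text{const}\cdot\sqrt{f(x_k)-c}\,,\qquad f(y_k)\to c\,.
\]
This is the estimate that Ekeland's principle \cite{Eke} gives for minimizing sequences, but here $c$ need not be the infimum of $f$. Compactness of $(x_k)$ thus becomes a consequence of the Palais--Smale condition. Without that condition, weak accumulation points are critical whenever $f$ is weakly lower semicontinuous. We know of no earlier gradient based descent method with either property for general locally Lipschitz functions. We also prove that a change of the algorithm is necessary: both properties fail for Goldstein-type descent methods that only explore the vicinity of their recent iteration points.

Several ingredients are classical. Securing convergence by occasional auxiliary steps is the idea of Zangwill's spacer steps \cite{Zan}. That a descent with fixed tolerance has finite length underlies \cite{Eke} and is used in \cite{Kiw,MS}. Our counterexamples use resisting oracles (cf.\ Nemirovski \& Yudin \cite{NY}) and two ideas from \cite{KS}, namely a one-dimensional minimizer that is never hit and a direction of descent that is hidden near it.

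Section~\ref{gg} fixes the notions of criticality and compactness. Section~\ref{SecAlg1} contains Algorithm~\ref{A-Main} and the main result, Theorem~\ref{T-Main}. There we also extend the theorem of \cite{MS} for the unchanged algorithm to weak accumulation points when $\pa f$ is pseudomonotone. The proofs follow in Section~\ref{Proofs}, and the two counterexamples in Section~\ref{Counter}.

\medskip
\noindent{\it Notation:} $X$ is a real Hilbert space, not necessarily separable, which we identify with its dual, and $\N=\{0,1,\dots\}$. We write $B_\ep(x)$ and $B_\ep(M)$ for open $\ep$-neighborhoods, $s_+=\max\{s,0\}$, and $\wto$ for weak convergence. A (weak) accumulation point is a (weak) limit of a subsequence, and weak semicontinuity is meant sequentially. Clarke's generalized gradient and directional derivative are $\pa f(x)$ and $f^0(x;h)$ (cf.\ \cite{Cla}).

\section{Gradients on sets and compactness}\label{gg}

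Let $f:X\to\R$ be locally Lipschitz continuous. For $\ep\ge0$ we set
\[
 \pa^\ep f(x):=\overline{\operatorname{conv}}\bigcup_{\|y-x\|\le\ep}\pa f(y)\,,\qquad
 \la_\ep(x):=\dist\big(0,\pa^\ep f(x)\big)\,,\qquad \la(x):=\la_0(x)\,.
\]
A point $x$ is \emph{critical} if $\la(x)=0$, and $K_c$ is the set of critical points with value $c$. A \emph{Palais--Smale sequence} at level $c\in\R$ is a sequence with $f(y_k)\to c$ and $\la(y_k)\to0$. Following \cite{Cha}, $f$ satisfies $(PS)_c$ if each such sequence has a convergent subsequence.

Since $f^0(x;\cdot)$ is the support function of $\pa f(x)$, we have $\la(x)\ge-f^0(x;h)$ for all unit vectors $h$, with equality for some $h$ if $\la(x)>0$. We need the following standard fact.

\begin{lem}\label{L-lsc}
If $z_i\to y$ and $0\le\ep_i\to0$, then $\la(y)\le\liminf\la_{\ep_i}(z_i)$.
\end{lem}

\begin{pf}{}
Let $\la(y)>0$ and take a unit vector $h$ with $f^0(y;h)=-\la(y)$. Each $a\in\pa^{\ep_i}f(z_i)$ satisfies $-\|a\|\le\sk ah\le\sup_{\|z-z_i\|\le\ep_i}f^0(z;h)$. Since $f^0(\cdot\,;h)$ is upper semicontinuous, the upper limit of the right hand side is at most $-\la(y)$.
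\end{pf}

We call $f$ \emph{locally DC} if near each point it is a difference of two continuous convex functions. This property is preserved by finite sums, maxima, minima and products. For products one uses that
\begin{equation}\label{product}
 2pq=(p+q)^2-(p^2+q^2)
\end{equation}
is a difference of convex functions if $p,q\ge0$ are convex. By $\F$ we denote the class of functions on $X$ that are coercive, weakly lower semicontinuous, Lipschitz continuous on bounded sets and locally DC. Our counterexamples lie in $\F$. The main theorem is not restricted to this class.

\section{Descent algorithm}\label{SecAlg}

Fix $\de\in\,]0,1[$. A \emph{test} at $x$ with radius $\ep>0$ and tolerance $\tau>0$ returns some $a\in\pa^\ep f(x)$ such that either $\|a\|<\tau$ (\emph{null step}) or
\begin{equation}\label{descent}
 \|a\|\ge\tau\qquad\text{and}\qquad f\Big(x-\ep\frac a{\|a\|}\Big)\le f(x)-\de\ep\|a\|
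\end{equation}
(\emph{sufficient descent}). Such an $a$ always exists: by Lebourg's mean value theorem the element of least norm will do. Algorithms~3.14 and 3.17 of \cite{MS} search for one by inner approximation and bisection, using only values of $f$ and one element of $\pa f$ at each trial point. Any other realization of the test is equally admissible.

One iteration of \cite[Algorithm~3.8]{MS} will be called a \emph{basic step}. It works with a Hilbert norm satisfying $C^{-1}\|\cdot\|\le\|\cdot\|_k\le C\|\cdot\|$, where $C$ does not depend on $k$. It performs tests at $x_k$ with decreasing radii $\ep$ and tolerances $T_1(\ep)$, where $T_1$ is positive and non-decreasing. The control functions are subject to \cite[Assumption~3.3]{MS}. If $x_k$ is not critical, finitely many tests suffice (cf.\ \cite[Proposition~3.23]{MS}). The result is a radius $\ep_{k+1}$, an element $\hat a_k\in\pa^{\ep_{k+1}}f(x_k)$ (with respect to $\|\cdot\|_k$) and a point $\hat x_k$ with
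\begin{equation}\label{basic}
 \sigma_k:=\|\hat x_k-x_k\|_k\ge\ep_{k+1}\,,\quad \|\hat a_k\|_k\ge T_1(\ep_{k+1})\,,\quad
 f(\hat x_k)\le f(x_k)-\de\sigma_k\|\hat a_k\|_k\,.
\end{equation}
The \emph{original algorithm} sets $x_{k+1}=\hat x_k$. Its accumulation points are critical by \cite[Theorem~3.24]{MS}.

In the basic steps radius and tolerance tend to zero together. A probe keeps its tolerance $\tau$ and shrinks only its radius. It therefore travels a finite distance, and at its limit there is a true generalized gradient of norm at most $\tau$. No probe is finished in finite time, so infinitely many of them have to be interleaved. We label them by
\[
 \mathcal P:=\{(m,n,j)\in\N^3\mid m\le n\}\,.
\]

\begin{ass}\label{Ass}
$\mathcal K\subset\N$ is infinite, the map $\pi:\mathcal K\to\mathcal P$ takes every value infinitely often, and $\pi(k)=(m,n,j)$ implies $n\le k$.
\end{ass}

\begin{exam}\label{Ex}
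Let $\mathcal K=\{k_1<k_2<\dots\}$ be any infinite set of positive integers. List $\mathcal P$ as $\pi_0,\pi_1,\dots$ in order of increasing $m+n+j$, and set $\pi(k_l):=\pi_i$ where $2^i$ is the largest power of two dividing $l$. Then $n\le i<l\le k_l$, and Assumption~\ref{Ass} holds.
\end{exam}

\subsection{Algorithm}\label{SecAlg1}

We first give the main algorithm, then its subalgorithm, and then their properties.

\begin{alg}[Main Algorithm]\label{A-Main}\leavevmode
\begin{enumerate}
\item Choose $x_0\in X$, the data of the basic step, and $\mathcal K,\pi$ as in Assumption~\ref{Ass}. Set $k=0$.
\item Compute $\hat x_k$ from $x_k$ by a basic step.
\item If $k\in\mathcal K$, advance the probe $\pi(k)=(m,n,j)$ by Algorithm~\ref{A-Probe} and let $z$ be the returned point. If
\begin{equation}\label{accept}
 f(z)\le f(\hat x_k)-\big(f(x_m)-f(x_k)\big)\,,
\end{equation}
set $x_{k+1}:=z$ and call $k$ a \emph{jump}.
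\item If $k$ is not a jump, set $x_{k+1}:=\hat x_k$. In either case increase $k$ by one and go to Step~2.
\end{enumerate}
\end{alg}

Let $P_m$ be the orthogonal projection onto $\operatorname{span}\{x_0,\dots,x_m\}$.

\begin{alg}[advancing a probe]\label{A-Probe}
The probe $(m,n,j)$ has starting point $p:=P_mx_n$ and tolerance $\tau:=2^{-j}$. Its position $z$ and radius $\ep$ are kept between calls. Initially $z=p$ and $\ep=\tau$.
\begin{enumerate}
\item If $\|z-p\|>\tau$, return $z$.
\item Otherwise perform a test at $z$ with radius $\ep$ and tolerance $\tau$, in the norm $\|\cdot\|$. After a null step replace $\ep$ by $\ep/2$. After sufficient descent replace $z$ by $z-\ep a/\|a\|$. Return $z$.
\end{enumerate}
\end{alg}

\begin{rem}\label{rem1}\leavevmode
\begin{enumerate}
\item The probes cost at most one test for each $k\in\mathcal K$, and $\mathcal K$ may be arbitrarily sparse by Example~\ref{Ex}. However, earlier iteration points have to be stored or recomputed (cf.\ Theorem~\ref{T-local}).
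\item The proof of Theorem~\ref{T-Main} uses nothing about Step~2 except $f(\hat x_k)<f(x_k)$. So the theorem holds for any other descent step, and it needs neither the uniform equivalence of the norms nor the conditions on the control functions.
\item If $(f(x_k))$ is bounded below, (\ref{basic}) gives $\ep_kT_1(\ep_k)\to0$ and hence $\ep_k\to0$. Thus $\|\hat x_k-x_k\|\to0$ can be enforced by the choice of step size, e.g.\ by $\sigma_k\le\ep_{k+1}+\sqrt{\ep_{k+1}}$ (cf.\ \cite[Remark~3.13]{MS}).
\end{enumerate}
\end{rem}

Like \cite[Theorem~3.24]{MS}, our results concern infinite sequences of iteration points, so the tests are supposed to terminate. For bisection this is known under semismoothness assumptions (cf.\ \cite{Geb,KL}). We record the case that we need.

\begin{prop}[termination of the tests]\label{P-term}
Let $f$ be locally DC and Lipschitz continuous on bounded sets. Then every test performed by Algorithms~{\rm 3.14} and {\rm 3.17} of {\rm\cite{MS}} terminates.
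\end{prop}

For a sequence with decreasing values we write
\[
 c:=\lim_{k\to\infty}f(x_k)\in[-\infty,\infty[\qquad\text{and}\qquad \Delta_k:=f(x_k)-c\,.
\]

\begin{prop}[properties of Algorithm~\ref{A-Probe}]\label{P-probe}
Let $(x_k)$ be produced by Algorithm~{\rm\ref{A-Main}} and let $c>-\infty$. Consider the probe $(m,n,j)$ and set $E:=f(p)-c+\Delta_m$. Then:
\begin{enumerate}
\item $E\ge0$, and all positions $z$ of the probe satisfy $\|z-p\|^2\le2E/\de$.
\item If $E\le\de\tau^2$, the positions converge to a point $y$ with
\[
 \|y-p\|\le\tau\,,\qquad\la(y)\le\tau\,,\qquad c-\Delta_m\le f(y)\le f(p)\,.
\]
\end{enumerate}
\end{prop}

We now come to the main result.

\begin{theo}[Palais--Smale sequences and weak accumulation points]\label{T-Main}
Let $f:X\to\R$ be locally Lipschitz continuous and let $(x_k)$ be a sequence of iteration points of Algorithm~{\rm\ref{A-Main}}. Then $(f(x_k))$ is strictly decreasing and the following holds.
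\begin{enumerate}
\item If $c>-\infty$, then for every $k$ with $2\Delta_k\le\de$ there is $y_k\in X$ such that
\[
 \|y_k-x_k\|\le\sqrt{8\Delta_k/\de}\,,\qquad\la(y_k)\le\sqrt{8\Delta_k/\de}\,,\qquad|f(y_k)-c|\le\Delta_k\,.
\]
\item Every weak accumulation point $x$ of $(x_k)$ satisfies $f(x)\ge c$, and it is critical if $f(x)=c$. In particular, $0\in\pa f(x)$ and $f(x_k)\to f(x)$ if $x$ is a strong accumulation point or if $f$ is weakly lower semicontinuous at $x$.
\item If $c>-\infty$ and $f$ satisfies $(PS)_c$, then $\{x_k\mid k\in\N\}$ is relatively compact, $K_c\neq\emptyset$ and $\dist(x_k,K_c)\to0$.
\item If $\{x_k\mid k\in\N\}$ is relatively compact, for instance by {\rm(3)}, and $\|\hat x_k-x_k\|\to0$, then the accumulation points form a connected subset of $K_c$. If moreover $K_c$ is totally disconnected, e.g.\ countable, then $(x_k)$ converges strongly to a critical point.
\end{enumerate}
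\end{theo}

For coercive $f$ the iteration points are bounded. Hence (2) gives a convergence result under the hypotheses of the direct method.

\begin{cor}
Let $f$ be locally Lipschitz continuous, coercive and weakly lower semicontinuous. Then every sequence of iteration points of Algorithm~{\rm\ref{A-Main}} has weak accumulation points, and all of them belong to $K_c$.
\end{cor}

Theorem~\ref{T-Main} gives no rate for $\Delta_k$, and in view of \cite{KS} a rate depending only on a Lipschitz constant and on $f(x_0)-\inf f$ cannot be expected.

Let us also state what can be saved without probes. Following Browder \& Hess \cite{BH}, we call $\pa f$ (generalized) \emph{pseudomonotone} if $y_i\wto x$, $b_i\in\pa f(y_i)$, $b_i\wto b$ and $\limsup\sk{b_i}{y_i-x}\le0$ together imply $b\in\pa f(x)$ and $\sk{b_i}{y_i-x}\to0$. This is automatic if $\dim X<\infty$.

\begin{prop}[properties of the original algorithm]\label{P-orig}
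Let $(x_k)$ be produced by the original algorithm and let $c>-\infty$. Then:
\begin{enumerate}
\item $\la_\eta(x_k)\to0$ for every $\eta>0$.
\item If $f$ is Lipschitz continuous on bounded sets and $\pa f$ is pseudomonotone, every weak accumulation point of $(x_k)$ is critical.
\end{enumerate}
\end{prop}

\subsection{Proofs}\label{Proofs}

\begin{pf}{ of Proposition~\ref{P-term}}
By \cite[Proposition~3.22]{MS}, a test terminates if $f$ is Lipschitz continuous near the closed ball and each bisection terminates. Suppose that a bisection for $x,\ep,a$ does not. Put $h=a/\|a\|$ and $\varphi(t)=f(x-th)$. The bisection produces nested intervals $[s_l,t_l]\subset[0,\ep]$ shrinking to some $t^*$, with
\begin{equation}\label{bisect}
 \varphi(t_l)-\varphi(s_l)>-\de\|a\|(t_l-s_l)\,.
\end{equation}
At each endpoint $t\ne0$ it has found $b_t\in\pa f(x-th)$ with $\sk{b_t}{-h}<-\de'\|a\|$, where $\de'>\de$ is fixed.

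Near $x-t^*h$ write $f=f_1-f_2$ with $f_1,f_2$ convex, so that $\pa f\subset\pa f_1-\pa f_2$. Subgradients of a convex function of one variable converge from each side to the one-sided derivative. Hence $\sk{b_t}{-h}\to\varphi'_\pm(t^*)$ as $t\to t^*\pm$. So $\varphi'_+(t^*)\le-\de'\|a\|$ unless $t_l=t^*$ eventually, and $\varphi'_-(t^*)\le-\de'\|a\|$ unless $s_l=t^*$ eventually. Splitting $[s_l,t_l]$ at $t^*$ we get $\varphi(t_l)-\varphi(s_l)\le(-\de'\|a\|+o(1))(t_l-s_l)$, contrary to (\ref{bisect}).
\end{pf}

For the next two proofs notice that, by induction on $k$, we have $f(x_m)\ge f(x_k)$ in (\ref{accept}) and therefore $f(x_{k+1})\le f(\hat x_k)<f(x_k)$.

\medskip
\begin{pf}{ of Proposition~\ref{P-probe}}
(1) Let $z$ be returned by the probe in iteration $k$. If $k$ is a jump, then $f(z)>c$. Otherwise $\hat x_k=x_{k+1}$ and (\ref{accept}) fails, so that
\[
 f(z)>f(x_{k+1})+f(x_k)-f(x_m)\ge c-\Delta_m\,.
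\]
Let $\ell$ be the length of the polygon along which the probe has moved from $p$ to $z$. With (\ref{descent}) we obtain in both cases
\begin{equation}\label{length}
 c-\Delta_m\le f(z)\le f(p)-\de\tau\ell\,.
\end{equation}
Hence $E\ge0$ and $\|z-p\|\le\ell\le E/(\de\tau)$. The probe moves only from points within distance $\tau$ of $p$, and by at most $\tau$. So $\|z-p\|\le2\tau$. The product of the two bounds gives the claim.

(2) Now $\ell\le\tau$ at all times. Thus each of the infinitely many calls performs a test, and the positions converge to some $y$ with $\|y-p\|\le\tau$. The bounds for $f(y)$ follow from (\ref{length}). There are infinitely many null steps, since otherwise the probe would make infinitely many moves of the same length. The positions $z_i$ and radii $r_i$ at the null steps satisfy $z_i\to y$, $r_i\to0$ and $\la_{r_i}(z_i)<\tau$. Lemma~\ref{L-lsc} yields $\la(y)\le\tau$.
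\end{pf}

\begin{pf}{ of Theorem~\ref{T-Main}}
(1) The probes $(k,k,j)$ have $p=x_k$ and $E=2\Delta_k\in\,]0,\de]$. Take the largest $j$ with $E\le\de4^{-j}$. Then $\tau^2<8\Delta_k/\de$, and we let $y_k$ be the limit from Proposition~\ref{P-probe}\,(2).

(2) Let $x_{k_i}\wto x$. If the convergence is strong, or if $f$ is weakly lower semicontinuous at $x$, then $f(x)\le c$. So only the first sentence has to be proved, and we may assume $c>-\infty$.

The closed span of all $x_k$ is weakly closed and thus contains $x$. Hence $P_mx\to x$. Since $P_m$ has finite rank, $P_mx_{k_i}\to P_mx$ strongly as $i\to\infty$. We can therefore choose $n(m)\ge m$ with
\[
 p_m:=P_mx_{n(m)}\to x\qquad\text{as }m\to\infty\,.
\]
The probes $(m,n(m),j)$ have $E=f(p_m)-c+\Delta_m$, which tends to $f(x)-c$. So $f(x)\ge c$ by Proposition~\ref{P-probe}\,(1). Now let $f(x)=c$. For each $j$ choose $m$ so large that $E\le\de4^{-j}$ and $\|p_m-x\|\le2^{-j}$. Proposition~\ref{P-probe}\,(2) gives a point $y$ with $\|y-x\|\le2^{1-j}$ and $\la(y)\le2^{-j}$. Letting $j\to\infty$ we get $\la(x)=0$ from Lemma~\ref{L-lsc}.

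(3) By (1), each subsequence of $(y_k)$ is a Palais--Smale sequence at level $c$, and $x_k-y_k\to0$. So each subsequence of $(x_k)$ has a convergent subsequence. Its limit lies in $K_c$ by (2).

(4) By (2), $c$ is finite and the compact set $\Omega$ of accumulation points is contained in $K_c$. By relative compactness, $\dist(x_k,\Omega)\to0$.

We first look at late jumps, if there are infinitely many. For a jump $k$ with $\pi(k)=(m,n,j)$, condition (\ref{accept}) implies
\begin{equation}\label{gain}
 f(x_k)-f(x_{k+1})\ge f(x_m)-f(x_k)\,.
\end{equation}
Thus $\Delta_m\le2\Delta_k$. Since all $\Delta_m$ are positive, $n\ge m\to\infty$ as $k\to\infty$ along the jumps. The contractions $P_m$ converge to the identity uniformly on the compact closure of $\{x_k\mid k\in\N\}$. Hence $p-x_n\to0$ and, by compactness and continuity, $f(p)\to c$. So $E\to0$, and Proposition~\ref{P-probe}\,(1) gives
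\begin{equation}\label{return}
 \|x_{k+1}-x_n\|\to0\qquad\text{as $k\to\infty$ along the jumps.}
\end{equation}

Suppose that $\Omega$ is the union of nonempty compact sets $\Omega_1,\Omega_2$ at distance $3d>0$. The sets $U_i=B_d(\Omega_i)$ have distance at least $d$, and their union contains $x_k$ for all $k\ge k_0$. Call $k\ge k_0$ a \emph{switch} if $x_k$ and $x_{k+1}$ lie in different $U_i$. There are infinitely many switches. Since $\|\hat x_k-x_k\|\to0$, all large switches are jumps.

For a large switch $k$ we have $n\ge k_0$, and by (\ref{return}) the point $x_n$ lies in the same $U_i$ as $x_{k+1}$. So $x_n$ and $x_k$ lie in different $U_i$, and the last switch $k'$ before $k$ satisfies $m\le n\le k'<k$. Now (\ref{gain}) gives
\[
 f(x_k)-f(x_{k+1})\ge f(x_{k'})-f(x_{k'+1})>0\,.
\]
Hence the decreases of $f$ at consecutive switches are positive and eventually non-decreasing. This contradicts $c>-\infty$. So $\Omega$ is connected, and it is a single point if $K_c$ is totally disconnected.
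\end{pf}

\begin{pf}{ of Proposition~\ref{P-orig}}
(1) Suppose that $\la_\eta(x_k)\ge\mu>0$ for infinitely many $k$. As in Remark~\ref{rem1}\,(3) we have $\ep_l\to0$. Take such a $k$ with $C^2\Delta_k/(\de\mu)\le\eta/2$ and with $C\ep_{l+1}\le\eta/2$ for all $l\ge k$. If $l\ge k$ and $\|x_l-x_k\|\le\eta/2$, the functional $\sk{\hat a_l}{\cdot}_l$ belongs to $\pa^\eta f(x_k)$. Then $\|\hat a_l\|_l\ge\mu/C$, and (\ref{basic}) gives
\[
 \|x_{l+1}-x_l\|\le\frac{C^2}{\de\mu}\big(f(x_l)-f(x_{l+1})\big)\,.
\]
By induction this holds for all $l\ge k$, and $(x_l)$ converges to some $x$ with $\|x-x_k\|\le\eta/2$. By \cite[Theorem~3.24]{MS} we have $0\in\pa f(x)\subset\pa^\eta f(x_k)$, a contradiction.

(2) We pass to a subsequence with $x_k\wto x$. By (1) there are $r_k\to0$ and $a_k\in\pa^{r_k}f(x_k)$ with $a_k\to0$. Let
\[
 \mu_k:=\sup\big\{\sk b{x-x_k}_+\ \big|\ b\in\pa f(y),\ \|y-x_k\|\le r_k\big\}\,.
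\]
The gradients occurring here are uniformly bounded. We have $\mu_k\to0$. Otherwise there would be, along a subsequence, $y_k\wto x$ and weakly convergent $b_k\in\pa f(y_k)$ with $\limsup\sk{b_k}{y_k-x}<0$, which pseudomonotonicity excludes.

Choose $N_k\to\infty$ with $N_k(\mu_k+\|a_k\|)\to0$. Fix $h\in X$ and put $h_k=h+N_k(x-x_k)$. Since $\sk{a_k}{h_k}\to0$, there are $y_k$ with $\|y_k-x_k\|\le r_k$ and $b_k\in\pa f(y_k)$ such that $\sk{b_k}{h_k}\ge-o(1)$. Thus
\[
 \sk{b_k}h\ge N_k\sk{b_k}{x_k-x}-o(1)\ge-N_k\mu_k-o(1)\,.
\]
The first inequality shows that $\limsup\sk{b_k}{y_k-x}\le0$. So a weak accumulation point $b$ of $(b_k)$ lies in $\pa f(x)$, and the second inequality gives $f^0(x;h)\ge\sk bh\ge0$. As $h$ was arbitrary, $0\in\pa f(x)$.
\end{pf}

\section{Counterexamples}\label{Counter}

We now show that the original algorithm has to be changed in order to obtain Theorem~\ref{T-Main}, and that the hypothesis on $K_c$ in part (4) cannot be dropped. Throughout, $\dim X=\infty$ and $x_0\in X$ is given.

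A \emph{method} assigns to each $f\in\F$ trial points $q_0=x_0,q_1,q_2,\dots$ and marks infinitely many of them, beginning with $q_0$, as iteration points $x_0,x_1,\dots$. Repetitions are allowed. The points may depend measurably on a random seed. We require that, if two functions agree on neighborhoods of $q_0,\dots,q_i$, their runs with the same seed agree up to $q_{i+1}$, including the marks. So a method may use all local information, for instance the whole set $\pa f(q_i)$.

Both examples are built from two functions of real variables. For $\om\in[0,1]$ and $n\ge1$ let
\[
 \ell_n(w):=(1+2^{-n})\,\big|w-4^{-n}\lfloor4^n\om\rfloor\big|-2\cdot4^{-n},\qquad
 H_\om:=\sup_{n\ge1}\ell_n\,,\qquad H_{\om,N}:=\max_{1\le n\le N}\ell_n\,.
\]
The set $\mathcal H$ of all functions $H_{\om,N}$ is countable.

\begin{lem}\label{L-kink}\leavevmode
\begin{enumerate}
\item $H_\om$ is convex and $\frac32$-Lipschitz, $H_\om(\om)=0$ and $H_\om(w)\ge|w-\om|$. In particular its slopes are at least $1$ for $w>\om$ and at most $-1$ for $w<\om$.
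\item Let $X=X'\oplus\R$ with last coordinate $w$. Let $\mathcal G$ be a countable set of functions $g$ on $X$ such that all $g+H_\om(w)$ and all $g+H_{\om,N}(w)$ lie in $\F$. For every method there is $\om\in[0,\frac18]$ such that, for all $g\in\mathcal G$, almost surely no trial point for $g+H_\om$ has $w=\om$.
\end{enumerate}
\end{lem}

\begin{pf}{}
We have $\ell_n(\om)<0$, and $\ell_n\to|\cdot-\,\om|$ locally uniformly. This gives (1). For $w\ne\om$ and large $n$,
\[
 \ell_n(w)\ge(1+2^{-n})|w-\om|-4^{1-n}>|w-\om|\,.
\]
By the locally uniform convergence it follows that $H_\om=H_{\om,N}$ near $w$ for all large $N$.

The last coordinates of the trial points for the functions $g+H$ with $g\in\mathcal G$, $H\in\mathcal H$ form a countable family of random variables. Choose $\om$ that is not an atom of any of their distributions. Suppose that $q_i$ is the first trial point for $g+H_\om$ with $w=\om$. For large $N$ the functions $g+H_\om$ and $g+H_{\om,N}$ agree near $q_0,\dots,q_{i-1}$. So $q_i$ is also a trial point for $g+H_{\om,N}$, and the seed lies in a countable union of null sets.
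\end{pf}

The second building block depends on a number $\kappa_n>0$ and a compact interval $I_n$. We set
\begin{equation}\label{mask}
 \theta_n(w):=\kappa_n\dist(w,I_n)\,,\qquad M_n(s,w):=\max\{s,\theta_n(w)\}-\max\{-s,\theta_n(w)\}\,.
\end{equation}
Then $M_n(s,w)=\operatorname{sgn}(s)(|s|-\theta_n(w))_+$. Hence $M_n=s$ for $w\in I_n$, while $M_n=0$ for $|s|\le\theta_n(w)$. Moreover $|M_n|\le|s|$, and $M_n$ is $1$-Lipschitz in $s$ and $\kappa_n$-Lipschitz in $w$.

\subsection{A valley with hidden exits}

We speak of a \emph{local descent method} if there is $R>0$ such that, for each $f\in\F$, almost surely
\begin{itemize}
\item[(L1)] $f(x_{k+1})\le f(x_k)$ for all $k$,
\item[(L2)] $\inf_k\la_\eta(x_k)=0$ for every $\eta>0$,
\item[(L3)] $\|x_{k+1}-x_k\|\le R$ for all $k$, and $\|q_i-x_{k(i)}\|\le R$ for some indices $k(i)\to\infty$.
\end{itemize}
Condition (L2) is the usual guarantee for Goldstein-type methods. Condition (L3) says that steps are bounded and that each iteration point serves as a base for only finitely many trials.

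The original algorithm is such a method if its free choices are made from local information and its radii and trial step sizes are bounded by a constant. This follows from Propositions~\ref{P-term} and \ref{P-orig}\,(1). (To cover the case that it stays at a critical point, we repeat the current iteration point after each null step.)

\begin{theo}[local descent is not sufficient]\label{T-local}
For every local descent method and every $\zeta\in\,]0,1[$ there is $f\in\F$ such that:
\begin{enumerate}
\item $f$ satisfies $(PS)_c$ for all $c\in\R$, and its only critical point is its minimizer $x^*$.
\item With probability at least $1-\zeta$, the sequence $(x_k)$ has no strong accumulation point, it converges weakly to a point that is not critical, and $\lim f(x_k)>f(x^*)$.
\end{enumerate}
\end{theo}

For the same $f$, Algorithm~\ref{A-Main} reaches $x^*$ or converges strongly to it, by Proposition~\ref{P-term} and Theorem~\ref{T-Main}\,(3).

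\medskip
\begin{pf}{}
After scaling we have $R=1$. We write $X=\ell^2(\Z)\oplus Y\oplus\R$ with $\dim Y=\infty$, and $x=(u,y,w)$ with $u=(u_n)_{n\in\Z}$.

\smallskip
(i) \emph{The valley.} Let $\chi$ be smooth and even, with $\chi'<0$ on $]0,2[$ and $\chi=0$ on $[2,\infty[$. Put $\Gamma(t):=(\chi(t-n))_{n\in\Z}$. At most four coordinates of $\Gamma(t)$ are nonzero, one is at least $\chi(\frac12)$, and $\Gamma(t)\wto0$ as $|t|\to\infty$. Clearly $\Gamma'(t)\neq0$. If $\Gamma(s)=\Gamma(t)$, then $|s-n|=|t-n|$ for two different $n$, so $s=t$. Replacing $t$ by $t+1$ only shifts the coordinates, and $\Gamma(t)\perp\Gamma(s)$ for $|t-s|\ge4$. By compactness there are thus $c_0,C_0>0$ with
\[
 \|\Gamma\|,\|\Gamma'\|,\|\Gamma''\|\le C_0\,,\qquad\|\Gamma'\|\ge c_0\,,\qquad\|\Gamma(t)-\Gamma(s)\|\ge c_0\min\{|t-s|,1\}\,.
\]
For a large $\rho$ with $\rho\chi(\frac12)\ge9$ and $c_0\rho\ge7$ we set $\gamma:=\rho\Gamma$, $U:=B_3(\gamma(\R))$ and
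\[
 \beta(t):=\frac1{1+e^t}\,,\qquad F_u(t):=\|u-\gamma(t)\|^2+\beta(t)\,,\qquad v(u):=\inf_{t\in\R}F_u(t)\,.
\]
Let $\|u-\gamma(t_0)\|<3$. Then $F_u(t_0)<10$, while $F_u(t)>16$ for $|t-t_0|\ge7/(c_0\rho)$. For all other $t$,
\[
 F_u''(t)\ge2c_0^2\rho^2-2(3+7C_0/c_0)C_0\rho-1\ge c_0^2\rho^2
\]
if $\rho$ is large enough. We fix such a $\rho$. Then $F_u$ has a unique minimizer $t(u)$ for each $u\in U$. By the implicit function theorem $t(\cdot)$ is smooth with $\|\nabla t\|\le2C_0/(c_0^2\rho)$. Hence $v$ is smooth on $U$, its gradient is $2(u-\gamma(t(u)))$, and its Hessian is bounded.

The equation $F_u'(t(u))=0$ gives $|\beta'(t(u))|\le C_0\rho\|\nabla v(u)\|$. Since $|\beta'|=\beta(1-\beta)$, we get
\begin{equation}\label{valley}
 v(u)\le\tfrac14\|\nabla v(u)\|^2+4C_0\rho\|\nabla v(u)\|\qquad\text{if }v(u)\le\tfrac34\,.
\end{equation}
Notice that $v(u)\le\frac34$ implies $\dist(u,\gamma(\R))<1$. After a translation we may assume $x_0=(\gamma(0),0,0)$.

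\smallskip
(ii) \emph{The function.} Let $u^*\in\ell^2(\Z)$ be a unit vector, $B:=C_0\rho+8$ and $A:=B+9$. Fix $\kappa_n>0$ with $\sum_{n\in\Z}\kappa_n=\frac1{4(1+A)}$. The number $\om$, compact intervals $I_n$ containing $\om$ in their interior, and orthonormal vectors $e_n\in Y$ will be chosen later. With $s_n:=\sk y{e_n}$ and $\psi(s):=\min\{1,\frac12(s-3)_+\}$ we define
\begin{align*}
 \Psi(u)&:=\sum_n\psi(u_n)^2\,,\qquad V(u):=B+\min\big\{v(u)-\Psi(u),\ \tfrac12\|u\|^2-4\big\}\,,\\
 D(x)&:=\|y\|^2+\Psi(u)-2\sum_n\psi(u_n)M_n(s_n,w)\,,\\
 f(x)&:=H_\om(w)+D(x)+\max\big\{\|u-u^*\|,\ \min\{V(u),AD(x)\}\big\}\,.
\end{align*}
On each ball of radius $1$ only finitely many terms of these sums are not identically zero. Let $\tilde f$ be defined like $f$, but with all $M_n$ replaced by $0$. It does not depend on $I_n$ and $e_n$.

For $u\in U$ some coordinate is at least $6$, and at most four exceed $3$. So $1\le\Psi\le4$, $0\le v<10$ and $6\le\|u\|\le C_0\rho+3$. Hence $V=B+v-\Psi$ and $\|u-u^*\|\le V\le A\Psi$ on $U$. Therefore
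\begin{equation}\label{fake}
 \tilde f=B+g\quad\text{on }U\times Y\times\R\,,\qquad\text{where }g(x):=v(u)+\|y\|^2+H_\om(w)\,.
\end{equation}

\smallskip
(iii) \emph{We have $f,\tilde f\in\F$.} The argument is the same for both functions, and it also applies with $H_{\om,N}$ in place of $H_\om$. The function $\|u\|^2-v(u)$ is a supremum of affine functions with bounded slopes, so it is convex and Lipschitz continuous. The maps $u\mapsto(\psi(u_n))_n$ and $(y,w)\mapsto(M_n(s_n,w))_n$ are Lipschitz continuous into $\ell^2(\Z)$. Thus $f$ is Lipschitz continuous on bounded sets. It is locally DC because the sums are locally finite. It is coercive because $D\ge(\|y\|-\sqrt\Psi)^2$ and $\sqrt\Psi\le\frac12\|u\|$.

For weak lower semicontinuity it suffices to consider $D$ and $V$. If $y^\perp$ is the component of $y$ orthogonal to all $e_n$, then
\[
 D=\|y^\perp\|^2+\sum_n\big(s_n^2+\psi(u_n)^2-2\psi(u_n)M_n(s_n,w)\big)\,.
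\]
The terms of the series are nonnegative and weakly continuous, which settles $D$. For $V$ let $u^i\wto u$, and choose $t_i$ with $F_{u^i}(t_i)\le v(u^i)+\frac1i$. We have to show that $\liminf\big(F_{u^i}(t_i)-\Psi(u^i)\big)\ge V(u)-B$, and we may assume that $t_i\to t\in\R$ or $|t_i|\to\infty$. In the first case the expression equals
\[
 \sum_n\big((u^i_n-\gamma_n(t))^2-\psi(u_n^i)^2\big)+\beta(t)+o(1)\,.
\]
The terms with $\gamma_n(t)=0$ are nonnegative. By Fatou's lemma the lower limit is at least $F_u(t)-\Psi(u)\ge v(u)-\Psi(u)$. In the second case we use $\Psi(u^i)\le4+\frac14\|u^i-\gamma(t_i)\|^2$ and $u^i-\gamma(t_i)\wto u$. The lower limit is then at least $\frac12\|u\|^2-4$.

\smallskip
(iv) \emph{Proof of} (1). The function $f-H_\om$ is Lipschitz continuous in $w$ with constant $2(1+A)\sum\kappa_n=\frac12$. So $\la(x)\ge\frac12$ if $w\ne\om$.

Let $w=\om$. Near $x$ we have $M_n=s_n$ for the finitely many relevant $n$. Hence, near $x$,
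\[
 D=\|y-\Phi(u)\|^2\qquad\text{with}\qquad\Phi(u):=\sum_n\psi(u_n)e_n\,,
\]
and $\Phi$ is $\frac12$-Lipschitz. Let $d:=\sqrt{D(x)}$. The last term of $f$ is non-decreasing in $D$. So, if $d>0$, moving $y$ with unit speed towards $\Phi(u)$ gives a generalized directional derivative of at most $-2d$. Thus $\la(x)\ge2d$. If $\|u-u^*\|>Ad^2$, the last term of $f$ equals $\|u-u^*\|$ near $x$, and moving $u$ towards $u^*$ shows that $\la(x)\ge1-d$. Altogether, $\la(x)<\frac12$ implies
\[
 w=\om\,,\qquad\|y-\Phi(u)\|\le\tfrac12\la(x)\,,\qquad\|u-u^*\|\le\tfrac A4\la(x)^2\,.
\]
Since $\Phi(u^*)=0$, every sequence along which $\la$ tends to zero converges to $x^*:=(u^*,0,\om)$. Finally $f\ge0=f(x^*)$.

\smallskip
(v) \emph{The run for $\tilde f$.} The function $\tilde f-H_\om$ does not depend on $\om$. By Lemma~\ref{L-kink} we can fix $\om\in[0,\frac18]$ such that almost surely no trial point for $\tilde f$ has $w=\om$. We have $g(x_0)\le\frac12+\frac3{16}<\frac34$. If $g(x_k)\le\frac34$, then (\ref{fake}) holds on $B_2(x_k)$. So (L1), (L3) and induction show that $(g(x_k))$ is non-increasing.

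Let $L$ bound the Hessian of $v(u)+\|y\|^2$ on $U\times Y$, and let $0<\eta<1$. By (L2) some $x_k=(u,y,w)$ satisfies $\dist(0,\pa^\eta\tilde f(x_k))<\eta$. Then $\|(\nabla v(u),2y)\|\le(1+L)\eta$, and $|w-\om|\le\eta$ by Lemma~\ref{L-kink}\,(1). With (\ref{valley}) we get $g(x_k)=O(\eta)$. Hence $g(x_k)\to0$.

Writing $x_k=(u^k,y^k,w^k)$, we conclude that $y^k\to0$, $w^k\to\om$, $t(u^k)\to\infty$ and $u^k-\gamma(t(u^k))\to0$. Therefore, almost surely,
\begin{equation}\label{run}
 x_k\wto(0,0,\om)\ne x^*\,,\qquad\|u^k\|\ge6\,,\qquad\tilde f(x_k)\to B>0\,.
\end{equation}
In particular $u^k_n\to0$ for each $n$. By (L3), the set $Q_n$ of trial points with $u_n\ge2$ is almost surely finite.

\smallskip
(vi) \emph{Proof of} (2). Take $\zeta_n>0$ with $2\sum_{n\in\Z}\zeta_n\le\zeta$. Choose $I_n$ so short that, with probability at least $1-\zeta_n$, we have $\theta_n(w)>0$ on $Q_n$. A fixed orthonormal sequence in $Y$ tends weakly to zero. By dominated convergence we can select distinct members $e_n$ of it such that, with probability at least $1-2\zeta_n$,
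\[
 |\sk y{e_n}|<\theta_n(w)\qquad\text{for all }(u,y,w)\in Q_n\,.
\]
With probability at least $1-\zeta$ this holds for all $n$. Consider then any trial point $(u,y,w)$ for $\tilde f$. For the finitely many $n$ with $u_n\ge2$, the factor $M_n$ vanishes near this point. For all other $n$, the factor $\psi(u_n)$ vanishes within distance $1$ of it. So $f=\tilde f$ near every trial point, and the runs for $f$ and $\tilde f$ coincide. Now (\ref{run}) gives (2).
\end{pf}

\subsection{An arc of minimizers}

The second example applies to all deterministic methods, whether or not they are local or monotone.

\begin{theo}[no convergence to a single point]\label{T-arc}
For every deterministic method there is $f\in\F$, satisfying $(PS)_c$ for all $c\in\R$, such that $(x_k)$ does not converge weakly to a critical point of $f$.
\end{theo}

\begin{pf}{}
We write $X=\R\oplus Y\oplus\R$ and $x=(t,y,w)$, and we fix an orthonormal sequence in $Y$. Let $e_1,e_2,\dots$ be distinct members of it. Let $I_1\supset I_2\supset\dots$ be compact intervals with rational endpoints and with $\om$ in their interior, and take $\kappa_n=\frac1{16}$ in (\ref{mask}). Put
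\[
 r_n(t):=4^{-n}\big(2-(-1)^n\tanh t\big)\,,\qquad\alpha_n(t):=2^{-n}\sqrt{6+5(-1)^n\tanh t}\,,
\]
and $r_\infty:=0$. Then $\alpha_n^2=r_{n-1}-r_n$ and $\sum_{n\ge1}\alpha_n\le4$. For $N\in\N\cup\{\infty\}$ let
\[
 f_N(x):=H_\om(w)+(|t|-1)_+^2+r_0(t)+\|y\|^2-2\sum_{n=1}^N\alpha_n(t)M_n(\sk y{e_n},w)\,.
\]

(i) \emph{Properties of $f_N$.} The last term is bounded in modulus by $8\|y\|$. On bounded sets it is Lipschitz continuous and weakly continuous. The two functions $2^n\alpha_n$ have bounded second derivatives, so they are differences of nonnegative convex functions. By (\ref{product}) and (\ref{mask}), the $n$-th summand is a difference of convex functions of size $O(2^{-n})$ on bounded sets. Hence $f_N\in\F$. This remains true for arbitrary compact intervals if $N<\infty$, and with any $H\in\mathcal H$ in place of $H_\om$.

Since $f_N-H_\om$ is $\frac12$-Lipschitz in $w$, we have $\la(x)\ge\frac12$ for $w\ne\om$. For $w=\om$ we claim that $\la(x)=\|\nabla g_N(t,y)\|$, where
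\[
 g_N(t,y):=G_N(t)+\|y-\Phi_N(t)\|^2,\quad G_N(t):=(|t|-1)_+^2+r_N(t)\,,\quad\Phi_N(t):=\sum_{n=1}^N\alpha_n(t)e_n\,.
\]
Indeed, $f_N-H_\om-g_N=2\sum_{n=1}^N\alpha_n(t)\big(\sk y{e_n}-M_n\big)$. Each summand vanishes near $x$ and has Lipschitz constant $O(2^{-n})$ on $B_1(x)$. So the sum has generalized gradient $\{0\}$ at $x$, and the claim follows from $0\in\pa H_\om(\om)$.

Since $\Phi_N'$ is bounded, along any sequence with $\la\to0$ we have $w=\om$ eventually, $y-\Phi_N(t)\to0$ and $G_N'(t)\to0$. Then $t$ stays bounded, and $(PS)_c$ follows for all $c$. At a critical point $G_N'(t)=0$, which for finite $N$ forces $(-1)^Nt>1$. The critical points of $f_\infty$ form the arc $\{(t,\Phi_\infty(t),\om)\mid|t|\le1\}$.

\smallskip
(ii) \emph{Choice of the data.} For finite $N$ there are only countably many possible functions $f_N-H_\om$. By Lemma~\ref{L-kink} we can fix $\om$ such that no trial point for any $f_N$ with $N<\infty$ has $w=\om$.

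Suppose that the theorem is false for the given method. We proceed by induction on $N\ge0$, starting with $k_{-1}=0$. Let $f_N$ be constructed. Its iteration points converge weakly to a critical point. So there is $k_N>k_{N-1}$ such that the first coordinate of $x_{k_N}$ satisfies $(-1)^Nt>1$. Let $Q_N$ be the finite set of trial points up to $x_{k_N}$. Choose first $I_{N+1}$ and then $e_{N+1}$ such that
\begin{equation}\label{hide}
 |\sk y{e_{N+1}}|<\tfrac12\theta_{N+1}(w)\qquad\text{for all }(t,y,w)\in Q_N\,.
\end{equation}
Then $f_{N+1}=f_N$ near $Q_N$. The two runs agree up to $x_{k_N}$, and $Q_N\subset Q_{N+1}$.

Let $(t,y,w)\in Q_N$ and $n>N$. By (\ref{hide}) and the nesting of the intervals, $|\sk y{e_n}|<\frac12\theta_n(w)$ and $\theta_n(w)\ge\theta_{N+1}(w)>0$. So all summands with $n>N$ vanish on the ball of radius $\frac14\theta_{N+1}(w)$ around this point. Hence the run for $f_\infty$ agrees with the run for $f_N$ up to $x_{k_N}$, for every $N$. Its first coordinate is infinitely often above $1$ and infinitely often below $-1$. Thus it does not converge weakly, a contradiction.
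\end{pf}

\subsection{Summary}

With probes, the descent algorithm approaches critical points under either of the two standard hypotheses of the calculus of variations. It does so strongly if $f$ is bounded below and satisfies the Palais--Smale condition, and weakly if $f$ is coercive and weakly lower semicontinuous. By Theorem~\ref{T-local}, every local descent method fails on some function that satisfies both hypotheses and has a unique critical point. By Theorem~\ref{T-arc}, convergence to the critical set cannot be improved to convergence to a point by any deterministic method without a further assumption. Our results are asymptotic, and we have not examined which schedules $\pi$ perform well in computations.

\end{document}
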